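\documentclass[preprint,12pt]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\UU}{\mathbb{U}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\Gp}{\nabla^{+}_{\bm{x}}}
\newcommand{\Gc}{\nabla^{c}_{\bm{x}}}
\newcommand{\Dt}{\nabla^{c}_{t}}

\begin{document}

\begin{frontmatter}

\title{Collocation-based Robust Variational Physics Informed Neural Networks for time-dependent advection-diffusion: a short proof of robustness for every bounded advection field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof that the space-time collocation loss of Sikora et al.\ is equivalent to the squared error of the neural network on the grid. The original argument develops a discrete calculus in seven lemmas, and it tacitly assumes that each component of the advection field is constant in its own direction. For such fields, we replace the calculus by one telescoping sum and the Cauchy--Schwarz inequality. A weighted form of the same sum yields an inequality for real sequences which proves the theorem for every bounded advection field, the generality in which the problem was posed. No product rule or integration by parts in space is needed for this. All constants are explicit and independent of the grid, with no restriction on the time step.
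\end{abstract}

\end{frontmatter}

\section{Introduction}

The transport of an air pollutant is commonly modeled by an advection-diffusion equation. The wind in such a model need not be regular: under thermal inversion, the vertical velocity may be taken to jump at the top of the layer next to the ground. When a neural network approximates the concentration, the exact solution is unavailable, and the accuracy has to be judged from the training loss.

Physics Informed Neural Networks (PINNs)~\cite{raissi} minimize a strong residual, and their variational version~\cite{kharazmi} minimizes a weak one. Rojas et al.~\cite{rojas} tied the loss to the error by measuring the weak residual in a dual norm. \L{}o\'s et al.~\cite{los} moved this construction to a grid of points, which gave the Collocation-based Robust Variational PINN (CRVPINN).

Sikora et al.~\cite{sikora} extended CRVPINN to time-dependent problems in a study of snowmobile emissions on Spitsbergen. Their main theoretical result~\cite[Section~3]{sikora} is that the discrete space-time form is bounded and inf-sup stable, so that the loss $\mathcal L$ satisfies
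\begin{equation}\label{eq:robust}
\frac1M\sqrt{\mathcal L(u_\theta)}\le\|u_\theta-u^\star\|_{\UU}\le\frac1\gamma\sqrt{\mathcal L(u_\theta)}.
\end{equation}
Here $u_\theta$ is the approximation and $u^\star$ solves the discrete problem. The proof rests on seven lemmas about shifts, products and integration by parts. The problem is posed for arbitrary grid functions $\beta_x,\beta_y$ as the components of the advection field. However, the cancellation of the advective term discards the differences $\nabla_x^-\beta_x$ and $\nabla_y^-\beta_y$, and so it uses the hypothesis
\begin{equation}\label{eq:H}
\beta_x\text{ does not depend on }x,\qquad \beta_y\text{ does not depend on }y. \tag{H}
\end{equation}
An inversion profile violates \eqref{eq:H}.

In continuous time, the shortest arguments we know are the inf-sup identity of Ern, Smears and Vohral\'ik~\cite[Theorem~2.1]{esv} and its nonsymmetric counterpart by Stevenson and Westerdiep~\cite[Proposition~2.2]{sw}. Mu\~noz-Matute and Rojas~\cite{mmr} treat residual minimization with backward Euler steps. These arguments work with a coercive spatial form. In continuous time, coercivity can be arranged by an exponential weight. That device does not carry over to the central time difference of~\cite{sikora}, a relative of the boundary value method in~\cite{av}, because the weight produces a term of the wrong sign on alternating sequences.

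In this paper, we derive \eqref{eq:robust} from a single telescoping sum, the simplest instance of summation by parts~\cite{sn}. Under \eqref{eq:H}, the whole argument consists of Lemmas~\ref{lem:sum} and~\ref{lem:space}, a few lines each, and the first two paragraphs of the proof of Theorem~\ref{thm:main}. Testing with the solution and recovering the time derivative from the equation are classical steps, also taken in~\cite{sikora}. What we remove is the discrete calculus, and we do not need the operator identity of~\cite{sw} in its place.

One more lemma, about real sequences, dispenses with \eqref{eq:H}. The advection then enters only through its size. This lemma is a Carleman-type estimate. The idea of absorbing lower-order terms by a log-convex time weight comes from the theory of backward uniqueness~\cite{lm,lp}. Its use for difference schemes goes back to Bukhgeim; see~\cite{sai} for estimates of this kind, and~\cite{lw} for recent discrete parabolic Carleman estimates. We know of no earlier proof of \eqref{eq:robust} for arbitrary bounded advection. None of the cited results is used in our proofs.

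Section~2 recalls the discrete problem and the loss. Section~3 proves the theorem. Section~4 examines the stability constant on a model problem, and Section~5 concludes.

\section{Neural networks for the advection-diffusion problem}

The equation is
\[
\partial_tu+\bm\beta\cdot\nabla u-\epsilon\Delta u=f\quad\text{in }(0,1)^2\times(0,T),
\]
with $\epsilon>0$, zero Dirichlet data and, after a shift, zero initial data. We use the discrete setting of~\cite[Section~3]{sikora}.

\subsection{Collocation points and finite differences}

Let $N_x,N_y\ge2$ and $N_t\ge1$. Let $\Omega_h\times I_h$ be the uniform grid on $[0,1]^2\times[0,T]$, including its boundary, with steps $h_x=1/N_x$, $h_y=1/N_y$, $h_t=T/N_t$. The space $D_h$ of real grid functions carries the inner product
\[
(u,v)_h=h_t\sum_{t\in I_h}\langle u(\cdot,t),v(\cdot,t)\rangle,
\qquad
\langle\phi,\psi\rangle=h_xh_y\sum_{p\in\Omega_h}\phi(p)\psi(p).
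\]
We write $\|\phi\|^2=\langle\phi,\phi\rangle$ and denote by $H$ the space of functions on $\Omega_h$ that vanish at the boundary points. Further,
\[
D_{0,h}=\{u\in D_h: u(\cdot,t)\in H\text{ for all }t\},\qquad
D_{0,h}^0=\{u\in D_{0,h}:u(\cdot,0)=0\}.
\]

Along a grid line with step $h$, a grid function is a sequence $z_0,\dots,z_N$. Throughout, we set $z_{-1}=z_0$ and $z_{N+1}=z_N$, and for $0\le k\le N$ we define
\[
\nabla^+z_k=\frac{z_{k+1}-z_k}{h},\qquad
\nabla^-z_k=\frac{z_k-z_{k-1}}{h},\qquad
\nabla^cz_k=\frac{z_{k+1}-z_{k-1}}{2h}.
\]
Thus a one-sided difference that would leave the grid is zero, as in~\cite[Lemmas~2 and~3]{sikora}. A subscript gives the direction, and $\Gp$, $\Gc$ are the spatial gradients.

\subsection{Collocation-based robust loss function}

Let $f,\beta_x,\beta_y\in D_h$ be arbitrary, and let $B$ bound the Euclidean length of $\bm\beta=(\beta_x,\beta_y)$ at all grid points. For $u\in D^0_{0,h}$ and $v\in D_{0,h}$, put
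\[
b(u,v)=(\Dt u+\bm\beta\cdot\Gc u,\,v)_h+\epsilon(\Gp u,\Gp v)_h,\qquad l(v)=(f,v)_h.
\]
Let $\{v_m\}$ be the Kronecker delta basis of $D_{0,h}$, which includes the time levels $0$ and $T$. The loss of a network with grid values $u_\theta\in D^0_{0,h}$ is
\[
\mathcal L(u_\theta)=\mathrm{RES}^T\mathbf G^{-1}\mathrm{RES},
\]
where $\mathrm{RES}_m=b(u_\theta,v_m)-l(v_m)$ and $\mathbf G_{mn}=(\Gp v_m,\Gp v_n)_h$.

\section{Error Analysis and Residual Minimization}

We begin with the auxiliary facts. Each is proved on a single grid line.

\begin{lemma}[Telescoping sum]\label{lem:sum}
If $z_0=0$, then for any numbers $\omega_0,\dots,\omega_N$,
\[
\sum_{k=0}^N\omega_kz_k(z_{k+1}-z_{k-1})=\omega_Nz_N^2+\sum_{k=1}^N(\omega_{k-1}-\omega_k)z_{k-1}z_k.
\]
In particular, $2h\sum_{k=0}^Nz_k\nabla^cz_k=z_N^2$.
\end{lemma}

\begin{proof}
Collect the two occurrences of $z_{k-1}z_k$ for $1\le k\le N$. What remains is $\omega_Nz_Nz_{N+1}-\omega_0z_0z_{-1}=\omega_Nz_N^2$.
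\end{proof}

\begin{lemma}\label{lem:space}
Every $\phi\in H$ satisfies $\|\phi\|\le\|\Gp\phi\|$ and $\|\Gc\phi\|\le\|\Gp\phi\|$.
\end{lemma}

\begin{proof}
On a spatial line, $Nh=1$ and $z_k=h\sum_{j<k}\nabla^+z_j$. Hence $z_k^2\le h\sum_j(\nabla^+z_j)^2$ by Cauchy--Schwarz, and we sum over $k=1,\dots,N$ and over the lines in direction $x$. For the second bound, $\nabla^cz$ is the mean of $\nabla^+z$ and its cyclic shift $\nabla^-z$.
\end{proof}

The next lemma is needed only when \eqref{eq:H} fails. On a time line, where $Nh=T$, write
\[
|z|^2=h\sum_{k=0}^Nz_k^2,\qquad |z|_\omega^2=h\sum_{k=0}^N\omega_kz_k^2.
\]

\begin{lemma}[Weighted estimate]\label{lem:weight}
For every $K>0$ there are weights $1\le\omega_k\le\exp(e^{6KT})$ such that
\[
K\lambda\,|z|_\omega^2\le|\nabla^cz+\lambda z|_\omega^2
\qquad\text{for all }\lambda\ge0\text{ and all }z\text{ with }z_0=0.
\]
\end{lemma}

\begin{proof}
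Put $\kappa=Kh$, $q=1+3\kappa$ and $a_k=3\kappa q^{N+1-k}$ for $0\le k\le N+1$. Define $\omega_N=1$ and $\omega_{k-1}=(1+a_k)\omega_k$. The weights decrease, and
\[
\log\omega_0\le a_1+\dots+a_N\le q^{N+1}\le e^{6KT}.
\]
With $m=2h\lambda$, we must show that
\[
S=\sum_{k=0}^N\omega_k\big[(z_{k+1}-z_{k-1}+mz_k)^2-2\kappa mz_k^2\big]
\]
is nonnegative. Expand the square, apply Lemma~\ref{lem:sum} to the mixed term, and complete the square in $mz_k$:
\begin{align*}
S&\ge\sum_{k=0}^N\omega_k\big[(z_{k+1}-z_{k-1})^2+m^2z_k^2+2mz_k(a_kz_{k-1}-\kappa z_k)\big]\\
&\ge\sum_{k=0}^N\omega_k\big[(z_{k+1}-z_{k-1})^2-(a_kz_{k-1}-\kappa z_k)^2\big].
\end{align*}
Now use $2|sz_{k-1}|\le s^2/(1+a_k)+(1+a_k)z_{k-1}^2$ for $s=z_{k+1}$ and for $s=z_k$. With $c_k=a_k/(1+a_k)$, this gives
\[
S\ge\sum_{k=0}^N\omega_k\big[c_kz_{k+1}^2-\kappa(c_k+\kappa)z_k^2-(1+\kappa)a_k(1+a_k)z_{k-1}^2\big].
\]
Drop the nonnegative term containing $z_{N+1}^2$, and recall that $z_{-1}=z_0=0$. For $1\le k\le N$, the total coefficient of $\omega_kz_k^2$ is at least
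\[
(1+a_k)c_{k-1}-\kappa(c_k+\kappa)-(1+\kappa)a_{k+1}\ \ge\ a_k-(1+3\kappa)a_{k+1}=0,
\]
because $c_{k-1}\ge c_k$, $c_k\le a_k/q=a_{k+1}$ and $\kappa\le a_{k+1}$.
\end{proof}

\textbf{Functional Spaces and Problem Setting.}
The trial space is $\UU=D^0_{0,h}$ and the test space is $\VV=D_{0,h}$, with
\[
(v,w)_\VV=(\Gp v,\Gp w)_h,\qquad
\|u\|_\UU^2=\|\Dt u\|_{\VV'}^2+\|u\|_\VV^2.
\]
Here $\|g\|_{\VV'}=\sup_{0\ne v\in\VV}(g,v)_h/\|v\|_\VV$. A solution of the discrete problem is a function $u^\star\in\UU$ with $b(u^\star,\cdot)=l$ on $\VV$.

\medskip
\textbf{Riesz Representation of the Residual.}
Define the linear map $R:\UU\to\VV$ and the element $\ell\in\VV$ by $(Ru,v)_\VV=b(u,v)$ and $(\ell,v)_\VV=l(v)$ for all $v\in\VV$. If $\mathbf r$ is the coefficient vector of $Ru_\theta-\ell$, then $\mathrm{RES}=\mathbf G\mathbf r$. Therefore
\begin{equation}\label{eq:riesz}
\|Ru\|_\VV=\sup_{0\ne v\in\VV}\frac{b(u,v)}{\|v\|_\VV},\qquad
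\mathcal L(u_\theta)=\mathbf r^T\mathbf G\mathbf r=\|Ru_\theta-\ell\|_\VV^2.
\end{equation}

\medskip
\textbf{Boundedness and Stability.}
By \eqref{eq:riesz}, these two properties of $b$ are an upper and a lower bound for $R$.

\begin{theorem}\label{thm:main}
Let $\mu=\epsilon+B$ and $W=\exp\big(e^{24B^2T/\epsilon}\big)$. Put $\alpha=\epsilon$ if \eqref{eq:H} holds, and $\alpha=\epsilon/(2W)$ otherwise. Then, on every grid,
\begin{equation}\label{eq:main}
\gamma\|u\|_\UU\le\sup_{0\ne v\in\VV}\frac{b(u,v)}{\|v\|_\VV}\le M\|u\|_\UU\qquad\text{for all }u\in\UU,
\end{equation}
where $M=\sqrt{1+\mu^2}$ and $\gamma=\alpha/(1+\alpha+\mu)$. Consequently, if $u^\star$ solves the discrete problem, then \eqref{eq:robust} holds for every $u_\theta\in\UU$.
\end{theorem}

\begin{proof}
Fix $u\in\UU$ and let $r=Ru$. Lemma~\ref{lem:space} gives $|b(u,v)-(\Dt u,v)_h|\le\mu\|u\|_\VV\|v\|_\VV$, and so
\[
\big|\,\|r\|_\VV-\|\Dt u\|_{\VV'}\big|\le\mu\|u\|_\VV.
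\]
This yields both $\|r\|_\VV\le M\|u\|_\UU$ and $\|u\|_\UU\le\|r\|_\VV+(1+\mu)\|u\|_\VV$. For \eqref{eq:main}, it remains to prove
\begin{equation}\label{eq:key}
\alpha\|u\|_\VV\le\|r\|_\VV.
\end{equation}

\emph{Fields satisfying \eqref{eq:H}.}
Apply Lemma~\ref{lem:sum} with unit weights to the first-order terms of $b(u,u)$, line by line. A time line contributes a nonnegative amount. A spatial line contributes zero, since the coefficient is constant along it and $z_N=0$. Hence $\epsilon\|u\|_\VV^2\le b(u,u)=(r,u)_\VV$, which gives \eqref{eq:key}.

\emph{Arbitrary fields.}
We may assume $B>0$. Take the weights of Lemma~\ref{lem:weight} for $K=4B^2/\epsilon$, so that $1\le\omega_k\le W$. Choose a $\langle\cdot,\cdot\rangle$-orthonormal basis $\{\phi_n\}$ of $H$ that diagonalizes the form $\langle\Gp\cdot,\Gp\cdot\rangle$, with eigenvalues $\lambda_n>0$. For $w\in D_h$, let $w^n$ be the time sequence $\langle w(\cdot,t),\phi_n\rangle$. Then $\|v\|_\VV^2=\sum_n\lambda_n|v^n|^2$ for $v\in\VV$.

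Put $g=\bm\beta\cdot\Gc u$. Testing the definition of $r$ with $\phi_n$ at a single time level gives
\[
F_n:=\nabla^cu^n+\epsilon\lambda_nu^n=\lambda_nr^n-g^n.
\]
Multiply by $u^n$ and sum in time. Lemma~\ref{lem:sum} and Cauchy--Schwarz show that $\epsilon\lambda_n|u^n|\le|F_n|$. Lemma~\ref{lem:weight} shows that $K\epsilon\lambda_n|u^n|_\omega^2\le|F_n|_\omega^2$. Together,
\[
\lambda_n|u^n|_\omega^2
\le\min\Big\{\frac{W}{\epsilon^2\lambda_n},\frac1{4B^2}\Big\}\,|\lambda_nr^n-g^n|_\omega^2
\le\frac{2W^2}{\epsilon^2}\lambda_n|r^n|^2+\frac{|g^n|_\omega^2}{2B^2}.
\]
Let $X=\sum_n\lambda_n|u^n|_\omega^2$. Bessel's inequality and Lemma~\ref{lem:space}, applied at each time level, give $\sum_n|g^n|_\omega^2\le B^2X$. Summing over $n$, we get $X\le2W^2\epsilon^{-2}\|r\|_\VV^2+X/2$. Since $\|u\|_\VV^2\le X$, this proves \eqref{eq:key}.

Finally, $Ru^\star=\ell$, so $\mathcal L(u_\theta)=\|R(u_\theta-u^\star)\|_\VV^2$ by \eqref{eq:riesz}. Thus \eqref{eq:robust} is \eqref{eq:main} for $u=u_\theta-u^\star$.
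\end{proof}

\begin{remark}
Since $\dim\UU<\dim\VV$, the solution $u^\star$ assumed in~\cite{sikora} does not exist for every $f$. By \eqref{eq:main}, however, $\mathcal L$ always has a unique minimizer $u^\star\in\UU$, and $Ru^\star-\ell$ is orthogonal to $R\UU$. Hence $\mathcal L(u_\theta)-\mathcal L(u^\star)=\|R(u_\theta-u^\star)\|_\VV^2$. With this difference in place of $\mathcal L(u_\theta)$, the bounds \eqref{eq:robust} hold for every $f$.
\end{remark}

\section{Verification of the stability constant on a model problem}

The constant $\gamma$ is much smaller when \eqref{eq:H} fails. The following example, which is not needed for the proof, shows that a deterioration is unavoidable.

Take $N_x=2$, $N_y=3$ and a vertical wind with a jump: $\beta_x=0$, $\beta_y=-B$ for $y<1/2$, and $\beta_y=B$ for $y>1/2$. Let $\chi\in H$ equal $1$ at both interior points. For all $\phi\in H$,
\[
\langle\Gp\chi,\Gp\phi\rangle=17\langle\chi,\phi\rangle,\qquad
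\langle\bm\beta\cdot\Gc\chi,\phi\rangle=-\tfrac32B\langle\chi,\phi\rangle.
\]
Suppose that $\sigma=\frac32B-17\epsilon>0$. For $u=\psi(t)\chi$ with $\psi(0)=0$, we obtain
\[
Ru=\tfrac1{17}(\nabla^c\psi-\sigma\psi)\chi.
\]
If also $\psi(T)=0$, then $b(u,u)=-\sigma(u,u)_h$. So the inequality $b(u,u)\ge\epsilon\|u\|_\VV^2$ used in~\cite{sikora} is false for general fields.

Now take the manufactured solution $\psi(t)=e^{\sigma t}-1$ and let $h_t\to0$. The sequence $\nabla^c\psi-\sigma\psi$ tends to $\sigma$ uniformly on the interior time levels and stays bounded on the two end levels. Any inf-sup constant $\gamma$ valid on all grids therefore satisfies
\[
\gamma\le\lim_{h_t\to0}\frac{\|Ru\|_\VV}{\|u\|_\VV}
=\frac{\sigma\sqrt T}{17\,\|e^{\sigma t}-1\|_{L^2(0,T)}}.
\]
For fixed $\epsilon$ and $T$, the right-hand side decays exponentially as $B$ grows.

\section{Conclusions}

For the advection fields covered by the argument of~\cite{sikora}, robustness of the space-time CRVPINN loss follows from a telescoping sum and Cauchy--Schwarz, with $M\le1+\epsilon+B$ and $1/\gamma=2+(1+B)/\epsilon$. Putting weights into the same sum proves robustness, uniformly in the grid, for every bounded field, including discontinuous and time-dependent ones. As in~\cite{sikora}, the error is measured against the discrete solution.

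For general fields, our bound on $1/\gamma$ is doubly exponential in $B^2T/\epsilon$, so it is not a practical error certificate when advection dominates. Section~4 shows that at least exponential growth in $B$ is necessary. We have not determined the optimal rate.

\end{document}
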